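# Order-Optimal Directed Graph Sampling via Two-Sided Gershgorin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In directed graph sampling, a signal is observed on $K$ of $N$ nodes and recovered under the prior $\|Lx\|_2^2$, where $L$ is the random-walk Laplacian. An E-optimal sample set maximizes $\lambda_{\min}(A+\mu L^\top L)$, where $A$ is its diagonal indicator matrix. Li, Zhao and Cheung bounded this objective from below by a squared Gershgorin disc left-end divided by a squared eigenvector condition number. Their bound is undefined on some graphs and comes with no guarantee relative to the optimum. We first replace it by a two-sided Gershgorin bound that dominates it and involves no eigenvectors. We then give a deterministic polynomial-time algorithm that chooses exactly $K$ samples for which the new bound is $\Omega(\min\{1,\mu\sigma_{K+1}^2\}/N)$, where $\sigma_{K+1}$ is the $(K+1)$-th smallest singular value of $L$. This yields an $O(N)$-approximation for every budget, whereas maximum-volume selection and volume sampling guarantee $O(KN)$. Both results are optimal up to absolute constants: the spectral bound is tight, and approximation within a factor $N/500$ is NP-hard.

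## 1. Introduction

Graph signal processing studies data attached to the nodes of a network [1]. One of its basic tasks is to decide where a limited number of measurements should be taken [2]. On a directed graph, smoothness can be measured by the *graph shift variation* (GSV) $\|Lx\|_2^2$ [3]. Li, Zhao and Cheung [4] formulated the resulting E-optimal sampling problem, which is the subject of this paper.

Two families of methods give lower bounds for its objective. The first uses Gershgorin discs. Bai et al. [5] introduced disc alignment for undirected graphs, and [4, Proposition 1] extended it to directed graphs through the matrix $\delta A+\rho L$, with scalar weights $\delta$ and $\rho$. That result requires diagonalizability and loses the worst eigenvector condition number over all sample sets. It does not compare the selected set with an optimal one.

The second family selects a well-conditioned $K\times K$ submatrix of a low-frequency basis [6]. Maximum-volume selection and volume sampling lose a factor $K(N-K)+1$ [7, 8]; see [9, 10] for recent algorithms and refinements. The Goreinov–Tyrtyshnikov–Zamarashkin (GTZ) conjecture [7] asserts that some submatrix loses only $N$. It has been proved for $K=2$ [11] and a few small sizes [12], but to our knowledge no $O(N)$ bound is known in general. Guarantees that exploit Laplacian structure, such as [13], concern the energy $x^\top Lx$ on undirected graphs. They do not cover $L^\top L$, whose off-diagonal entries can have either sign.

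In this work, we determine the approximability of the directed sampling problem up to an absolute constant. Specifically, we allow matrix weights in place of $\delta$ and $\rho$, and use the discs of both rows and columns. This removes the condition number (Proposition 1). We then construct samples and weights for which the bound has the order that the GTZ conjecture would give, without assuming the conjecture (Theorem 1). Finally, we prove that the resulting approximation ratio $O(N)$ is best possible unless P = NP (Theorem 2).

Several ingredients come from earlier work. Bounding a singular value by row and column dominance is due to Varah [14] and Varga [15]. Opening too many centers and then closing the cheapest follows the $k$-median rounding of Charikar et al. [16]. We also use the majority coloring argument of Kreutzer et al. [17], and disjointly supported test vectors as in higher-order Cheeger inequalities [18]. The main new ingredient is Lemma 1. It shows that a region that holds the random walk for long enough contains a subregion that still holds it, and on which every smooth signal is nearly constant.

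## 2. Preliminaries

We use the graph model of [4]. The node set is $\mathcal V$, with $|\mathcal V|=N$. The normalized adjacency matrix $\bar W$ is nonnegative and row-stochastic with zero diagonal, and $L=I-\bar W$. Some node is reachable from all others, so the singular values of $L$ satisfy $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. For a budget $1\le K<N$ we write $\sigma=\sigma_{K+1}$. In complexity statements the input is rational.

The $i$-th row of a matrix $X$ is $X_i$, and $e_i$ is the $i$-th **row** of $I$. Inequalities and absolute values of vectors and matrices are entrywise. The norm $\|X\|_\infty$ is the largest absolute row sum. The smallest Gershgorin disc left-end is
$$\lambda^-_{\min}(X)=\min_i\Big(X_{ii}-\sum_{j\ne i}|X_{ij}|\Big).$$

For $\mathcal B\subseteq\mathcal V$ and a vector $\kappa\ge0$, let $G(\mathcal B,\kappa)$ be the inverse of the principal submatrix of $L+\operatorname{diag}(\kappa)$ on $\mathcal B$, padded with zeros to size $N\times N$. Put $G(\mathcal B)=G(\mathcal B,0)$. We use three standard M-matrix facts [19].

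- **(F1)** $G(\mathcal B,\kappa)$ exists if $\kappa>0$ on $\mathcal B$. The matrix $G(\mathcal B)$ exists if and only if $\mathcal B$ contains no nonempty *closed* set, meaning a set that no edge leaves.
- **(F2)** These inverses are nonnegative. Their entries are nondecreasing in $\mathcal B$ and nonincreasing in $\kappa$.
- **(F3)** For $G=G(\mathcal B,\kappa)$, the matrix $I-GL$ is row-stochastic, and its columns in $\mathcal B$ equal those of $G\operatorname{diag}(\kappa)$.

Fact (F3) follows by block multiplication from $G\ge0$, the signs of $L$, and $L\mathbf 1=0$. In particular, the rows of $I-G(\mathcal B)L$ are probability vectors supported outside $\mathcal B$.

## 3. Problem Formulation

### 3.1. Reconstruction and the Sampling Objective

Let $H\in\{0,1\}^{K\times N}$ select a set $\mathcal T$ of $K$ nodes, and let $A=H^\top H$. Given observations $y$ and a weight $\mu>0$, the minimizer of $\|Hx-y\|_2^2+\mu\|Lx\|_2^2$ is $C^{-1}H^\top y$, where
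$$C=A+\mu L^\top L.$$
The sampling problem of [4] is
$$\mathrm{OPT}=\max_{|\mathcal T|=K}\lambda_{\min}(C).\tag{1}$$

The constant vector has Rayleigh quotient $K/N$. Also, the span of the first $K+1$ right singular vectors of $L$ contains a nonzero vector that vanishes on $\mathcal T$. Therefore
$$\mathrm{OPT}\le\min\{K/N,\ \mu\sigma^2\}.\tag{2}$$

### 3.2. Existing Lower Bounds

**Disc Alignment.** For $0<\epsilon<1$, the positive weights $\delta,\rho$ of [4] are determined by
$$
\begin{aligned}
\mu\le1:&\quad \delta^2=1-\epsilon\mu,\quad \rho^2+c\delta\rho=\mu,\quad c=b/\min_A\lambda_{\min}(L^\top L+\epsilon A),\\
\mu>1:&\quad \rho^2=\mu-\epsilon,\quad \delta^2+c\delta\rho=1,\quad c=b/\min_A\lambda_{\min}(A+\epsilon L^\top L).
\end{aligned}\tag{3}
$$
The minima range over sample sets of size $K$, and $b$ is $3$ plus the largest sum of $K-1$ entries in a column of $\bar W$. Their Proposition 1 states that
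$$\lambda_{\min}(C)\ge\frac{\lambda^-_{\min}\big(S(\delta A+\rho L)S^{-1}\big)^2}{\gamma_{\max}^2}\tag{4}$$
for every positive diagonal $S$ for which the left-end is nonnegative. Here $\gamma_{\max}$ is the largest, over all sample sets, of the condition number of an eigenvector matrix of $\delta A+\rho L$.

**Submatrix Selection.** Let $V$ contain the first $K$ right singular vectors of $L$, and let $\xi=\|(HV)^{-1}\|_2$. The projector $V(HV)^{-1}H$ and its complement both have norm $\xi$. The usual interpolation argument [20] gives $\|x\|_2\le\xi(\|Hx\|_2+\|Lx\|_2/\sigma)$. Since $\xi^2\le K(N-K)+1$ is achievable [7–9], some sample set satisfies
$$\lambda_{\min}(C)\ge\frac1{\big(K(N-K)+1\big)\big(1+1/(\mu\sigma^2)\big)}.\tag{5}$$

## 4. The Proposed GDA-Cell Method

We first state the new Gershgorin bound. We then give the guarantee that it can attain, and describe the algorithm.

### 4.1. A Two-Sided Gershgorin Bound

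**Proposition 1.** *For $\Delta,R\in\mathbb R^{N\times N}$ and positive diagonal matrices $S_1,S_2$, define*
$$M=\Delta A+RL,\qquad \gamma=\big\|[\,\Delta,\ \mu^{-1/2}R\,]\big\|_2,$$
$$\alpha=\lambda^-_{\min}(S_1MS_2^{-1}),\qquad \beta=\lambda^-_{\min}(S_2M^\top S_1^{-1}).$$
*If $\alpha,\beta>0$, then*
$$\lambda_{\min}(C)\ge\frac{\sigma_{\min}(M)^2}{\gamma^2}\ge\frac{\alpha\beta}{\gamma^2}.\tag{6}$$
*Moreover, suppose that the right side of (4) is defined and positive. Then, already for $\Delta=\delta I$ and $R=\rho I$, the supremum of $\alpha\beta/\gamma^2$ over such scalings is at least that right side.*

The proof is in Appendix A.

### 4.2. Analysis of the Attainable Lower Bound

Our main result is that a sample set with a large bound (6) always exists and can be found efficiently.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every graph of Section 2 and every $1\le K<N$, Algorithm 1 selects exactly $K$ nodes in deterministic polynomial time. It also determines $\Delta,R,S_1,S_2$ with $\alpha,\beta>0$ such that, for every $\mu>0$,*
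$$\boxed{\ \lambda_{\min}(C)\ \ge\ \frac{\alpha\beta}{\gamma^2}\ \ge\ \frac1{100N\big(1+c_0/(\mu\sigma^2)\big)}\ \ge\ \frac{\mathrm{OPT}}{100(K+c_0N)}.\ }\tag{7}$$
*The same samples satisfy*
$$\operatorname{tr}(C^{-1})\le100N\big(1+c_0/(\mu\sigma^2)\big).\tag{8}$$
*Furthermore, there are matrices $J,\Phi$ such that*
$$x=JAx+\Phi Lx\ \ \text{for all }x,\qquad \|J\|_\infty\le10,\qquad \|\Phi\|_F^2\le100c_0N/\sigma^2.\tag{9}$$

The proof is in Appendix B. Compared with (5), the loss falls from order $K(N-K)$ to order $N$. At $K=N/2$ this is an improvement from quadratic to linear. No assumption is made on degrees, reversibility, diagonalizability or spectral gaps.

Under the Gaussian model associated with GSV, $C^{-1}$ is the posterior covariance. Thus (8) bounds the mean squared error per node by $O(1+1/(\mu\sigma^2))$. By (9), there is also a linear reconstruction that amplifies the largest observation error by at most $10$.

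### 4.3. GDA-Cell Algorithm for Sampling on Directed Graphs

The entry $G(\mathcal B)_{ij}$ is the expected number of visits to $j$ by a walk from $i$ before it leaves $\mathcal B$. Define the *depth* of $\mathcal B$ as
$$d(\mathcal B)=\max_i\|G(\mathcal B)_i\|_2.$$
We set $d(\emptyset)=0$, and $d(\mathcal B)=\infty$ if $G(\mathcal B)$ does not exist. By (F1) and (F2), depth is monotone under inclusion.

**Cells.** Fix $\eta=10^{-7}$. Given a threshold $\tau>0$, call $\mathcal B$ a *cell with center* $a\in\mathcal B$ if $d(\mathcal B)\ge\eta\tau/2$ and every $j\in\mathcal B$ has row vectors $\psi_j,\nu_j$ with
$$e_j=e_a+\psi_jL+\nu_j,\qquad\|\psi_j\|_2\le2\tau,\qquad\|\nu_j\|_1\le\tfrac1{10}.\tag{10}$$
Thus $|x_j-x_a|\le2\tau\|Lx\|_2+\|x\|_\infty/10$ on a cell, so a sample at the center represents all of its nodes. Lemma 1 finds a cell inside every set of depth greater than $\tau$.

**Basins.** We remove cells $\mathcal B_a$ one at a time until the remaining set $\mathcal D$ has depth at most $\tau$. Let $\mathcal C$ be the set of centers. For $a\in\mathcal C$, define
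$$U_{ia}=\sum_{j\in\mathcal B_a}\big(I-G(\mathcal D)L\big)_{ij},\qquad \Omega_a=\{i:U_{ia}>\tfrac12\},\qquad d_a=d(\Omega_a).\tag{11}$$
The other columns of $U$ are zero. The entry $U_{ia}$ is the probability that $\mathcal B_a$ is the first cell reached from $i$. Hence $U$ is row-stochastic, the *basins* $\Omega_a$ are disjoint, and $\mathcal B_a\subseteq\Omega_a$.

There may be more than $K$ centers. The signal at a center with a shallow basin can be predicted from the other centers, and Lemma 2 shows that there are enough shallow basins to meet the budget exactly.

> **Algorithm 1: GDA-Cell Sampling**
>
> **Input:** $\bar W$ and $K$. **Output:** a sample set $\mathcal T$.
>
> 1. Set $s=N$.
> 2. Set $\tau=6/(\eta s)$, $\mathcal D=\mathcal V$ and $\mathcal C=\emptyset$.
> 3. While $d(\mathcal D)>\tau$, find a cell in $\mathcal D$ by Lemma 1, remove it from $\mathcal D$, and add its center to $\mathcal C$.
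> 4. Compute (11). If $2\sum_{a\in\mathcal C}d_a^{-2}<(|\mathcal C|-K)s^2$, halve $s$ and go to line 2.
> 5. If $|\mathcal C|\le K$, return any set of $K$ nodes containing $\mathcal C$.
> 6. Otherwise compute the candidate set $\mathcal Q\subseteq\mathcal C$ of (16) and the weights $n_a$ of (18).
> 7. Let $\mathcal Z$ consist of the $|\mathcal C|-K$ members of $\mathcal Q$ with the smallest $n_ad_a^2$. Return $\mathcal C\setminus\mathcal Z$.

The algorithm uses $O(KN^3\log N\,\log(2N/\sigma))$ arithmetic operations. It computes no eigenvalues or eigenvectors and does not depend on $\mu$.

## 5. Worst-Case Evaluation

Our evaluation is analytical. We compare with (4) on two graph families, and then compare with all possible methods.

**Directed Path.** Let $N\ge4$ and $K=1$, and take the graph $1\to2\to\dots\to N-1\leftrightarrow N$. If node $N$ is sampled, then $\delta A+\rho L$ restricted to the invariant span of the first $N-2$ coordinates is similar to a single Jordan block. So $\gamma_{\max}$ is undefined and (4) gives no bound, while Theorem 1 applies.

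**Complete Graph.** Take uniform weights and $K=\mu=1$. The matrix $\delta A+\rho L$ is symmetric and positive definite. The test vectors $\mathbf 1$ and $(I-A)\mathbf 1$ show that its smallest eigenvalue is at most $\min\{\delta/N,\rho/(N-1)\}$. In (3) we have $c\ge3N$ and $\delta\rho\le1/c$. Hence the right side of (4) is at most $1/(3N^2(N-1))$ for every $S$ and $\epsilon$.

With any positive scalar weights, even (6) gives at most $N^{-2}$. In contrast, $\sigma>1$ here, so (7) gives $\Omega(N^{-1})$, which matches (2). The gain over (4) is of order at least $N^2$, and matrix weights are necessary to obtain all of it.

**Optimality.** Neither the spectral bound nor the approximation ratio in (7) can be improved by more than a constant factor.

**Theorem 2.** *Fix any rational $\mu>0$.*

*(a) For all $K\ge1$ and $N\ge4K$, some graph of Section 2 has $\mathrm{OPT}<\frac2N\min\{1,\mu\sigma^2\}$.*

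*(b) Unless P = NP, no polynomial-time algorithm finds $K$ samples with $\lambda_{\min}(C)\ge\frac{500}N\,\mathrm{OPT}$ on all instances with $N\ge500$.*

The proof is in Appendix C.

## 6. Conclusion

We replaced the Gershgorin bound of [4] by a stronger two-sided bound, and showed how to choose samples for which it has the optimal worst-case order. Unless P = NP, the best polynomial-time approximation ratio for problem (1) is therefore $\Theta(N)$.

The improvement over (5) is asymptotic. Our proof gives the unoptimized value $c_0=3\cdot10^{17}$, so (5) is the better numerical guarantee at practical budgets. One can run both methods and keep the better set. Obtaining a small constant, or a running time comparable to the heuristic in [4], remains open.

## A. Proof of Proposition 1

**The Bound.** Write $S_1=\operatorname{diag}(w)^{-1}$ and $S_2=\operatorname{diag}(v)^{-1}$. Let $\langle M\rangle$ have diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$. Then $\alpha$ and $\beta$ are the largest numbers satisfying
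$$\langle M\rangle v\ge\alpha w,\qquad\langle M\rangle^\top w\ge\beta v.\tag{12}$$
For $x\ne0$, put $z_i=|x_i|/v_i$ and $q_i=w_iz_i$. Since the off-diagonal entries of $\langle M\rangle$ are nonpositive,
$$
\begin{aligned}
\|q\|_2\|Mx\|_2&\ge\sum_{i,j}w_i\langle M\rangle_{ij}v_j\,z_iz_j
\ge\sum_{i,j}w_i\langle M\rangle_{ij}v_j\,\frac{z_i^2+z_j^2}2\\
&\ge\frac\alpha2\|q\|_2^2+\frac\beta2\|x\|_2^2\ge\sqrt{\alpha\beta}\,\|q\|_2\|x\|_2.
\end{aligned}
$$
Thus $\sigma_{\min}(M)^2\ge\alpha\beta$. Also $\|Mx\|_2^2\le\gamma^2(\|Ax\|_2^2+\mu\|Lx\|_2^2)=\gamma^2x^\top Cx$. This proves (6).

**Comparison with (4).** We first show that the weights (3) satisfy $\gamma^2=\delta^2+\rho^2/\mu\le1$.

For $\mu\le1$, the constant vector shows that the denominator of $c$ is at most $\epsilon$. For $\mu>1$, note that $\operatorname{tr}(L^\top L)\le2N$, so some node $i$ has $(L^\top L)_{ii}\le2$. Leaving this node unsampled shows that the denominator is at most $2\epsilon$. In both cases $c\sqrt\epsilon\ge1$.

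If $\mu\le1$ and $\rho^2>\epsilon\mu^2$, then $\rho^2+c\delta\rho>\epsilon\mu^2+\delta^2\mu=\mu$. If $\mu>1$ and $\delta^2>\epsilon/\mu$, then $\delta^2+c\delta\rho>\epsilon/\mu+\rho^2/\mu=1$. Both contradict (3), so $\gamma\le1$.

Now let $\ell>0$ be the left-end in (4). All eigenvalues of $M=\delta A+\rho L$ have real part at least $\ell$. Hence $M$ is a nonsingular M-matrix, and $G=M^{-1}\ge0$. Diagonalization gives $\|G\|_2\le\gamma_{\max}/\ell$. For $0<\beta_0<\|G\|_2^{-2}$, set
$$w=(I-\beta_0G^\top G)^{-1}G^\top\mathbf 1>0,\qquad v=Gw>0.$$
Then $Mv=w$ and $M^\top w=\beta_0v+\mathbf 1$. Since $\langle M\rangle=M$, (12) gives $\alpha=1$ and $\beta\ge\beta_0$. Letting $\beta_0$ increase to $\|G\|_2^{-2}\ge\ell^2/\gamma_{\max}^2$ completes the proof. ∎

## B. Proof of Theorem 1

The proof rests on three lemmas.

**Lemma 1.** *If $d(\mathcal D)>\tau$, then $\mathcal D$ contains a cell. The cell, its center and the vectors in (10) can be computed with $O(\log N)$ matrix inversions and products.*

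*Proof.* **Choosing a scale.** For $h>0$, let $G^{(h)}=G(\mathcal D,h\mathbf 1)$, and let $t(h)$ be its largest Euclidean row norm. By (F3), $hG^{(h)}$ is substochastic, so $t(1/\tau)\le\tau$. The identity
$$G^{(h/2)}=G^{(h)}+\tfrac h2G^{(h/2)}G^{(h)}$$
gives $t(h/2)\le2t(h)$.

Suppose that $t(h)<\tau/2$ for some $h\le1/(\tau\sqrt N)$. Then $\|hG^{(h)}\|_\infty<1/2$. Therefore $G(\mathcal D)=\sum_{k\ge0}(hG^{(h)})^kG^{(h)}$ exists and has row norms below $\tau$, a contradiction.

Start at $h=1/\tau$ and halve $h$ until $t(h)\ge\tau/2$. After $O(\log N)$ steps we obtain $G=G^{(h)}$ with $t=t(h)\in[\tau/2,\tau]$.

**Defining the cell.** Choose $a$ with $\|G_a\|_2=t$, and put
$$f=G_a^\top/t^2,\qquad u=Gf,\qquad\mathcal B=\{j:u_j>1-\eta\}.$$
Then $f\ge0$ and $\|f\|_2=1/t$. By Cauchy–Schwarz, $0\le u_j\le1=u_a$ for every $j$. Since $u$ vanishes outside $\mathcal D$, we have $a\in\mathcal B\subseteq\mathcal D$.

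**Bounding its depth.** We may assume $d(\mathcal B)<\infty$. Put $\phi=G(\mathcal B)_a\ge0$. By (F3), $\pi=e_a-\phi L$ is a probability vector supported outside $\mathcal B$. On $\mathcal D$ we have $Lu=f-hu\le f$. Consequently
$$\eta\le u_a-\pi u=\phi Lu\le\phi f\le d(\mathcal B)/t,$$
and $d(\mathcal B)\ge\eta\tau/2$.

**Proving (10).** We stop the walk at an additional rate proportional to $f$, and show that its stopping distribution is nearly the same from every starting node in $\mathcal B$. Set $\theta=40$ and $F=\operatorname{diag}(f)$, and define
$$\hat G=G(\mathcal D,h\mathbf 1+\theta f),\qquad P=\theta\hat GF,\qquad\Pi=I-\hat GL.$$
By (F3), $\Pi$ is row-stochastic and $0\le P\le\Pi$. The resolvent identities $G-\hat G=\theta GF\hat G=\theta\hat GFG$ yield
$$P=\theta GF(I-P),\qquad P\mathbf 1=\theta(u-Pu).\tag{13}$$

Fix $j\in\mathcal B$. We have $\|G_j-G_a\|_2^2\le2t^2(1-u_j)\le2\eta t^2$. Cauchy–Schwarz then gives $\|(G_j-G_a)F\|_1\le\sqrt{2\eta}$. Since $P$ is substochastic, the first identity in (13) implies
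$$\|P_j-P_a\|_1\le2\theta\sqrt{2\eta}.$$

The second identity and $u\le\mathbf 1$ give $P_j\mathbf 1\ge\theta u_j/(1+\theta)$. Hence
$$\|\Pi_j-P_j\|_1=1-P_j\mathbf 1\le\frac1{1+\theta}+\eta,$$
and the same estimate holds for $a$. Adding the three estimates,
$$\|\Pi_j-\Pi_a\|_1\le80\sqrt{2\eta}+\frac2{41}+2\eta<\frac1{10}.$$

Take $\psi_j=\hat G_j-\hat G_a$ and $\nu_j=\Pi_j-\Pi_a$. The identity in (10) follows from the definition of $\Pi$. Finally, $0\le\hat G\le G$ by (F2), so $\|\psi_j\|_2\le2\tau$. ∎

**Lemma 2.** *Disjoint nonempty sets $\Omega_1,\dots,\Omega_m\subseteq\mathcal V$ satisfy*
$$2\sum_{a=1}^md(\Omega_a)^{-2}\ge(m-K)\sigma^2,$$
*where $\infty^{-2}=0$.*

*Proof.* Assume $m>K$. If $d(\Omega_a)<\infty$, choose a row $\phi=G(\Omega_a)_i$ of largest norm. By (F3), $\phi L$ equals $e_i$ minus a probability vector supported outside $\Omega_a$. Thus $\|\phi L\|_2^2\le2$. If $d(\Omega_a)=\infty$, then $\Omega_a$ contains a nonempty closed set, and a stationary distribution $\phi$ on that set satisfies $\phi L=0$.

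After normalization we have unit row vectors $\phi_a$ with disjoint supports and $\|\phi_aL\|_2^2\le2d(\Omega_a)^{-2}$. By Ky Fan's principle [21], the quadratic form of a symmetric matrix, summed over $m$ orthonormal vectors, is at least the sum of its $m$ smallest eigenvalues. Applied to $LL^\top$, this gives
$$\sum_a\|\phi_aL\|_2^2\ge\sigma_1^2+\dots+\sigma_m^2\ge(m-K)\sigma^2.\qquad∎$$

**Lemma 3** (the argument of [17], with weights). *Given weights $w_{ab}\ge0$ on a finite set, one can partition the set into four classes so that each $a$ sends at most half of $\sum_{b\ne a}w_{ab}$ to the other members of its class.*

*Proof.* Order the set. In increasing order, give each $a$ a first bit so that at most half of its weight to earlier elements goes to elements with the same first bit. In decreasing order, choose a second bit in the same way with respect to later elements. The pairs of bits define the classes. ∎

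We now prove the theorem.

**Step 1: Termination.** By Lemma 2, line 4 does not restart once $s\le\sigma$. The initial value satisfies $N\ge\sqrt{2N}\ge\|L\|_F\ge\sigma$. Hence the final value satisfies $s>\sigma/2$. Write $m=|\mathcal C|$. In the final pass,
$$d_a\ge d(\mathcal B_a)\ge3/s,\qquad2\sum_{a\in\mathcal C}d_a^{-2}\ge(m-K)s^2.\tag{14}$$

**Step 2: Expressing every node through the centers.** We have
$$e_i=G(\mathcal D)_iL+\sum_j\big(I-G(\mathcal D)L\big)_{ij}\,e_j.$$
The sum is a convex combination over nodes of the cells. Substituting (10) for each $e_j$ gives matrices $X,Y$ with
$$I=U+XL+Y,\qquad\|X_i\|_2\le3\tau,\qquad\|Y_i\|_1\le\tfrac1{10}.\tag{15}$$

For a center $a$ with $d_a<\infty$, let $\pi_a=e_a-G(\Omega_a)_aL$. This is a probability vector supported outside $\Omega_a$. Multiplying (15) by $\pi_a$ gives $e_a=U'_a+X'_aL+Y'_a$, where
$$U'_a=\pi_aU,\qquad X'_a=G(\Omega_a)_a+\pi_aX,\qquad Y'_a=\pi_aY.$$
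Here $\|X'_a\|_2\le d_a+3\tau$ and $\|Y'_a\|_1\le1/10$. The row $U'_a$ is a probability vector on $\mathcal C$, and $U'_{aa}\le1/2$ by the definition of $\Omega_a$.

**Step 3: Choosing candidates for deletion.** If $m\le K$, put $\mathcal Q=\mathcal Z=\emptyset$. Otherwise apply Lemma 3 to the centers with $d_a<\infty$, using the weights $U'_{ab}$. Let $\mathcal Q$ be the class with the largest sum of $d_a^{-2}$. Since $U'_{aa}+(1-U'_{aa})/2\le3/4$, and by (14),
$$\sum_{b\in\mathcal Q}U'_{ab}\le\frac34\quad(a\in\mathcal Q),\qquad\sum_{a\in\mathcal Q}d_a^{-2}\ge\frac{(m-K)s^2}8.\tag{16}$$

Replace the rows of $U,X,Y$ indexed by $\mathcal Q$ with their primed versions, and call the results $\tilde U,\tilde X,\tilde Y$. The identity $I=\tilde U+\tilde XL+\tilde Y$ still holds. With $\mathbf 1_{\mathcal Q}$ the indicator vector of $\mathcal Q$, define
$$E=\tilde U\operatorname{diag}(\mathbf 1_{\mathcal Q})+|\tilde Y|,\qquad v=\mathbf 1-\tfrac15\mathbf 1_{\mathcal Q}.$$
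For $i\notin\mathcal Q$ we have $(Ev)_i\le\frac45+\frac1{10}$. For $i\in\mathcal Q$ we have $(Ev)_i\le\frac34\cdot\frac45+\frac1{10}$. Therefore
$$(I-E)v\ge\tfrac1{10}\mathbf 1.\tag{17}$$

The nonnegative matrix $E$ thus has spectral radius below $1$, and we may define
$$n=(I-E^\top)^{-1}v>0.\tag{18}$$
By (17), $\sum_in_i\le10\,n^\top(I-E)v=10\|v\|_2^2\le10N$.

**Step 4: Meeting the budget.** Suppose $m>K$. For $a\in\mathcal Q$, put
$$p_a=(m-K)\,d_a^{-2}\Big/\sum_{b\in\mathcal Q}d_b^{-2}.$$
By (14) and (16), $p_a\le8/(s^2d_a^2)\le8/9$. These numbers sum to $m-K$, so $|\mathcal Q|\ge m-K$ and line 7 is well defined.

The sum of the $m-K$ smallest values of $n_ad_a^2$ is at most any weighted sum whose weights lie in $[0,1]$ and total $m-K$. Hence
$$\sum_{a\in\mathcal Z}n_ad_a^2\le\sum_{a\in\mathcal Q}p_an_ad_a^2\le\frac{80N}{s^2}.\tag{19}$$
When $m\le K$, the left side is zero. In both cases $|\mathcal T|=K$ and $\mathcal C\setminus\mathcal T=\mathcal Z\subseteq\mathcal Q$.

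**Step 5: The Gershgorin bound.** Define matrices $\Delta^0,R^0$ row by row:
$$(\Delta^0_i,R^0_i)=\begin{cases}(e_i,\,0),&i\in\mathcal T,\\(\tilde U_i,\,\tilde X_i),&i\notin\mathcal T.\end{cases}$$
Let $M^0=\Delta^0A+R^0L$. Its $i$-th row is $e_i$ for $i\in\mathcal T$, and is $e_i-\tilde U_i(I-A)-\tilde Y_i$ otherwise. The row $\tilde U_i(I-A)$ is supported on $\mathcal Z\subseteq\mathcal Q$. It follows that $|I-M^0|\le E$, and so $\langle M^0\rangle\ge I-E$.

Put $w_i=\sqrt{n_i}$, and set
$$\Delta=\operatorname{diag}(w)\Delta^0,\quad R=\operatorname{diag}(w)R^0,\quad S_1=\operatorname{diag}(w)^{-1},\quad S_2=\operatorname{diag}(v)^{-1}.$$
Then $M=\operatorname{diag}(w)M^0$. By (17) and (18),
$$\langle M\rangle v\ge w/10,\qquad\langle M\rangle^\top w\ge(I-E^\top)n=v.$$
By (12), $\alpha\ge1/10$ and $\beta\ge1$.

The rows of $\Delta^0$ are probability vectors, so $\|\Delta\|_F^2\le\sum_in_i\le10N$. The squared row norms of $R^0$ are at most $9\tau^2$ outside $\mathcal Z$, and at most $2d_a^2+18\tau^2$ for $a\in\mathcal Z$. Using (19), $\tau=6\cdot10^7/s$ and $s>\sigma/2$, we obtain
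$$\|R\|_F^2\le10N\Big(18\tau^2+\frac{16}{s^2}\Big)\le\frac{10c_0N}{\sigma^2},\qquad c_0=3\cdot10^{17}.$$
Consequently
$$\gamma^2\le\big\|[\,\Delta,\ \mu^{-1/2}R\,]\big\|_F^2\le10N\big(1+c_0/(\mu\sigma^2)\big).\tag{20}$$
Proposition 1 now gives the first two inequalities in (7). The third follows from (2).

**Step 6: Trace and interpolation.** Proposition 1 also gives $\|M^{-1}\|_2^2\le10$. The matrix $M^{-1}[\,\Delta,\ \mu^{-1/2}R\,]$ is a left inverse of $\begin{bmatrix}A\\\sqrt\mu L\end{bmatrix}$. Among all left inverses, the pseudoinverse has the smallest squared Frobenius norm, namely $\operatorname{tr}(C^{-1})$. Thus (20) proves (8).

For (9), take $J=(M^0)^{-1}\Delta^0$ and $\Phi=(M^0)^{-1}R^0=M^{-1}R$. Then $JA+\Phi L=I$ and $\|\Phi\|_F^2\le10\|R\|_F^2$. The Neumann series gives $|(M^0)^{-1}|\le(I-E)^{-1}$, and (17) gives $(I-E)^{-1}\mathbf 1\le10v$. Hence $\|J\|_\infty\le10$.

**Step 7: Complexity.** There are $O(\log(2N/\sigma))$ passes. This is polynomial in the input length, because $\sigma^2$ is a nonzero eigenvalue of a rational matrix. In every pass $d_a\ge3/s$, so line 4 restarts whenever $m>2K$. A pass can therefore be abandoned after $2K+1$ cells, and it costs $O(KN^3\log N)$ operations.

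The selection needs only squared norms, which are rational. Each cell is computed afresh from $L$, $\tau$ and a node set, so all bit lengths remain polynomial. Square roots enter only in the final weights $w_i=\sqrt{n_i}$. ∎

## C. Proof of Theorem 2

### C.1. Tightness of the Spectral Bound

Take the disjoint union of $K-1$ directed two-cycles and a uniformly weighted complete graph on $n=N-2(K-1)>N/2$ nodes. Its Laplacian has $K$ zero singular values, and $\sigma=n/(n-1)$.

A sample set that misses a component has objective zero. Any other set has exactly one sample in the complete graph. The indicator vector of that component has Rayleigh quotient $1/n$. Setting its sampled entry to zero gives the quotient $\mu n/(n-1)^2=\mu\sigma^2/n$. Hence
$$\mathrm{OPT}\le\frac1n\min\{1,\mu\sigma^2\}<\frac2N\min\{1,\mu\sigma^2\}.$$

Now add an edge of sufficiently small weight from each two-cycle to the complete graph, and renormalize. The new graph satisfies the assumptions of Section 2, and the strict inequality persists by continuity. ∎

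### C.2. Hardness of Approximation

It is NP-complete to decide whether a simple digraph on $\{1,\dots,n\}$ has a Hamiltonian path from $1$ to $n$ [22]. By appending a path to the terminal vertex, we may assume that $n$ is even and $n\ge100$. Let $\mathcal E$ be the arc set, and put
$$m=2n+6+|\mathcal E|,\qquad N=3m,\qquad K=n+1,$$
$$\omega=\frac{2^{1-n}}n,\qquad r=\frac\omega{7N(2+\mu)},\qquad\zeta=\frac rN.$$

**Construction.** A *pair* with rate $r_v\in[0,1)$ and target distribution $\pi_v$ consists of two nodes $v,v'$ with
$$\bar W_{v'}=e_v,\qquad\bar W_v=(1-r_v)e_{v'}+r_v\pi_v.$$
It satisfies
$$(Lx)_{v'}=x_{v'}-x_v,\qquad(Lx)_v+(1-r_v)(Lx)_{v'}=r_v(x_v-\pi_vx).\tag{21}$$
We use the following pairs.

| Pairs | Rate | Target |
|---|---|---|
| $0$ | $0$ | none |
| $1,\dots,n$ | $\zeta$ | $e_0$ |
| $n+1$ | $r$ | $e_0$ |
| $m$ *follower* pairs | $r$ | $(e_0+e_{n+1})/2$ |

We also add one *probe* node for each of the linear forms
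$$x_1+x_0/n,\qquad x_a+2x_b\ \ \big((a,b)\in\mathcal E\big),\qquad x_n+\omega x_{n+1}.\tag{22}$$
The outgoing weights of a probe are the coefficients of its form, normalized to sum to $1$.

The graph has $N$ nodes and no loops or sinks, and node $0$ is reachable from every node. All weights have polynomial bit length.

**If a Hamiltonian path exists, then $\mathrm{OPT}\ge\mu r^2/9$.** Let the path be $1=a_1,\dots,a_n=n$. Sample its $n-1$ arc probes, together with the first and last probes in (22). Suppose $x^\top Cx\le1$, and put $B=1+\mu^{-1/2}$. Every sampled probe $o$ satisfies $|\bar W_ox|=|x_o-(Lx)_o|\le B$. Thus
$$|x_1+x_0/n|\le2B,\qquad|x_{a_k}+2x_{a_{k+1}}|\le3B,\qquad|x_n+\omega x_{n+1}|\le2B.$$
Induction on $k$ gives
$$\big|x_{a_k}+(-\tfrac12)^{k-1}x_0/n\big|\le3B.\tag{23}$$
Since $n$ is even, the case $k=n$ reads $|x_n-\omega x_0|\le3B$. Hence $y=(x_0+x_{n+1})/2$ satisfies $|y|\le5B/(2\omega)$.

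Put $q=x_{n+1}-x_0$, and put $q_v=x_v-y$ for each follower pair $v$. By (21),
$$q^2+\sum_vq_v^2\le\frac{2\|Lx\|_2^2}{r^2}\le\frac2{\mu r^2}.$$

Define a vector $\hat x$ that is constant on each pair, with
$$\hat x_0=-\frac q2,\qquad\hat x_{n+1}=\frac q2,\qquad\hat x_{a_k}=\big(-\tfrac12\big)^{k-1}\frac q{2n},\qquad\hat x_v=q_v,$$
and with $\hat x_o=\bar W_o\hat x$ at every probe. The first and last probes have value zero. The pairs $1,\dots,n$ and the arc probes comprise at most $2n^2$ nodes, each with value at most $|q|/(2n)$ in magnitude. Therefore
$$\|\hat x\|_2^2\le2\Big(q^2+\sum_vq_v^2\Big)\le\frac4{\mu r^2}.$$

The difference $x-\hat x$ equals $y$ at nodes $0$ and $n+1$ and at each unprimed follower. By (23), its magnitude at nodes $1,\dots,n$ is at most $|y|+3B$. Passing to primed nodes and probes adds at most $\|Lx\|_\infty\le B$. Thus $\|x-\hat x\|_\infty\le7B/\omega$, and the choice of $r$ gives $\|x-\hat x\|_2\le1/(r\sqrt\mu)$. It follows that $\|x\|_2\le3/(r\sqrt\mu)$, which proves the claim.

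**If no Hamiltonian path exists, then $\mathrm{OPT}\le55\mu r^2/N$.** Fix any set of $n+1$ samples, and let $k$ be the number of follower pairs that it meets. Consider unknowns $z=(z_0,\dots,z_{n+1})$. Impose $z_a=0$ whenever pair $a$ contains a sample, and require the form (22) of every sampled probe to vanish on $z$. These are at most $n+1-k$ homogeneous equations in $n+2$ unknowns.

Given a nonzero solution, put $y=(z_0+z_{n+1})/2$ and $q=z_{n+1}-z_0$. Define $x$ as follows:

- $x=z_a$ on pair $a$, for $0\le a\le n+1$;
- $x=0$ on the $k$ follower pairs that contain a sample, and $x=y$ on the other follower pairs;
- $x_o=\bar W_ox$ at every probe.

Then $Ax=0$ and $\|x\|_2^2\ge2\|z\|_2^2+2(m-k)y^2$. Moreover,
$$\|Lx\|_2^2=\zeta^2\sum_{a=1}^n(z_a-z_0)^2+r^2(q^2+ky^2).$$
The first term is at most $2n\zeta^2\|z\|_2^2\le r^2\|x\|_2^2/N$. It suffices to choose $z\ne0$ so that
$$q^2+ky^2\le54\|x\|_2^2/N.\tag{24}$$

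If $k\ge2$, there is room to add the equations $z_0=z_{n+1}=0$, and the left side of (24) vanishes. If $k=1$, add the equation $q=0$. Then $y^2\le\|x\|_2^2/(2m-2)\le3\|x\|_2^2/N$.

Suppose $k=0$. Each form in (22) involves two unknowns, so the sampled probes define an undirected multigraph on $\{0,\dots,n+1\}$. Restricting a solution to one component gives another solution. We may therefore assume that $z\ne0$ is supported on a single component. If that component omits $0$ or $n+1$, then one of $z_0,z_{n+1}$ is zero.

Otherwise the component contains a simple path from $0$ to $n+1$. This path begins with the first probe, continues from $1$ to $n$ through arc probes, and ends with the last probe. Traversing an arc forward halves $|z|$, and traversing it backward doubles $|z|$. There are at most $n-2$ forward arcs, because $n-1$ would form a Hamiltonian path. Hence
$$|z_{n+1}|=\frac{|z_n|}\omega\ge\frac{2^{2-n}|z_0|}{n\omega}=2|z_0|.$$

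In either situation, one of $|z_0|,|z_{n+1}|$ is at least twice the other. This implies $|q|\le6|y|$, so $q^2\le18\|x\|_2^2/m=54\|x\|_2^2/N$. This proves (24).

**The Gap.** Suppose an algorithm has the guarantee in Theorem 2(b). If a Hamiltonian path exists, its output satisfies
$$\lambda_{\min}(C)\ge\frac{500\mu r^2}{9N}>\frac{55\mu r^2}N.$$
If none exists, every sample set has $\lambda_{\min}(C)\le55\mu r^2/N$. Testing whether the rational matrix $C-(55\mu r^2/N)I$ is positive definite takes polynomial time and decides the Hamiltonian path instance. Hence P = NP. ∎
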